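Claude

*Autonomous unpublished manuscript*

TECHNICAL REPORT

# The Limits of Spatially Coherent Matching: A Dichotomy for Recognition with Local Markov Random Fields

## Abstract

We classify models in the MAP-MRF recognition framework of Boykov and Huttenlocher by the cost of searching over translations. We assume that the data terms and couplings come from fixed finite sets of rationals, and that each feature interacts with at most $\Delta$ others at bounded distance. A finite test divides all such models into two classes. In the first, the exact MAP score is a sum of a constant number of cross-correlations, and an image with $N$ pixels can be searched in time $O(N\log N)$. In the second, objects with $m$ features can require $2^{\Omega(m)}$ correlations, however the object and the image are encoded. Under the Orthogonal Vectors Hypothesis, one minimum cut per location is then essentially optimal among all algorithms. We find the boundary explicitly in two cases. The objective behind spatially coherent matching with radius $R$ is in the first class exactly when $R(\Delta-2)<1$. A chain with integer data terms $a,-b$ and coupling $\beta$ is in the first class exactly when $2\beta\le a+b-\gcd(a,b)$.

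## 1 Introduction

In this paper we study the cost of modeling dependencies between the features of an object. Boykov and Huttenlocher [3] describe such dependencies by a Markov random field (MRF), and find the maximum a posteriori (MAP) match by solving a minimum cut problem at every location. They suggest that better search schemes might avoid this repetition. They also give one case where cuts are unnecessary. If the features form a chain and the likelihood is a hard distance threshold, then their linearized energy is minimized by a local count, called *spatially coherent matching* (SCM).

We determine how far this shortcut extends, for local interactions with fixed finite sets of rational parameters. Either the score is a sum of local terms on all objects, including those whose neighborhood graphs have cycles, or it is already hard on trees. We prove hardness in two senses. The first is unconditional: any method that encodes the object and the image separately and then cross-correlates them needs exponentially many channels. Hausdorff matching, Chamfer matching and Siamese correlation networks [2] have this form. The second assumes the Orthogonal Vectors Hypothesis, and excludes any polynomial saving over exhaustive search in the worst case.

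Both assumptions behind SCM turn out to matter. With the likelihood of [3], allowing three neighbors per feature makes the problem hard for every radius $R\ge1$. On a chain, the softer likelihood with data terms $\pm1$ is hard at unit coupling. We also show that the number of channels needed for SCM itself is exponential in $R$.

The closest earlier lower bound is due to Bringmann and Nusser [5]. Under the same hypothesis they prove a quadratic bound for the Hausdorff distance between point sets under continuous translation. Our reduction follows their plan of combining vector gadgets with a gadget that restricts the translation. Their bound does not carry over to time measured in pixels, since Hausdorff matching on a pixel grid is one correlation. Here the hardness has to come from the prior. Branch-and-mincut [11] and occlusion-aware template matching [10] accelerate related searches by pruning and by randomization. We know of no earlier classification of MRF models by the cost of this search.

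Our algorithm uses the recursion of Weitz [14], whose MAP version appears in [9], together with the idea of using one convolution per symbol [8]. The pattern of an algorithm on one side of a tree threshold and hardness on the other is familiar from approximate counting [13], [14]. In our problem each single instance of inference is easy, and the threshold decides whether work can be shared between locations.

Section 2 defines the problem and states the dichotomy. Section 3 gives the algorithm and Section 4 the lower bounds. In Section 5 we compute the boundary in special cases and treat SCM.

## 2 The Recognition Problem

### 2.1 Models and Scores

An object has features $1,\dots,m$ at distinct points $M_i\in\mathbb Z^2$, and a neighborhood graph whose edges $e$ carry couplings $\beta_e>0$. Its *reach* is the largest $\ell_\infty$ distance between two neighbors. We identify a configuration with its set $S$ of matched features, and write $\partial S$ for the edges with exactly one end in $S$.

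In [3] an unmatched feature costs $\alpha-\ln C_0$ and a matched feature costs $-\ln g_i$. We assume, as in the examples there, that the likelihood $g_i$ is determined by the pixel $p$ on which the feature lands. Let $w(p)=\alpha+\ln(g_i/C_0)$ be the *weight* of that pixel. At location $L$, the best configuration improves on the energy of the empty one by the *score*

$$V_L=\max_S\Big(\sum_{i\in S}w(L+M_i)-\sum_{e\in\partial S}\beta_e\Big).\tag{1}$$

An image is a square array of $N$ weights, and $L$ ranges over the integer translations that keep the object inside it. With a uniform prior on $L$, the recognition test asks whether $\max_LV_L>K$ for a given threshold $K$.

A *model* is a triple $(W,B,\Delta)$. Here $W$ is the finite set of allowed weights, $B$ is the finite set of allowed couplings, and $\Delta\ge2$ bounds the degree of the neighborhood graph. We take these numbers to be rational and scale them to integers. Put $\beta=\max B$. A weight $-\infty$ is replaced by $-\Delta\beta-1$, which changes no score because such a feature is never in an optimal $S$.

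Let $w^+=\max W$ and $w^-=\min W$. We assume $w^-<0<w^+$, since otherwise the full or the empty configuration is always optimal. Asymptotic notation may hide constants that depend on the model and the reach.

### 2.2 Two Measures of Cost

Fix $m$ and $N$. A *$k$-channel correlation* assigns to each object a function $\phi:\mathbb Z^2\to\mathbb R^k$, and to each image a function $\psi$ from its pixels to $\mathbb R^k$. Its output at $L$ is

$$\sum_p\langle\phi(p-L),\psi(p)\rangle.\tag{2}$$

The two encodings are arbitrary. They need not be local, linear or efficiently computable. Our first measure of cost is $k$.

The second is running time on a word RAM. For $u,v\in\{0,1\}^d$ write $u\perp v$ if $u_jv_j=0$ for all $j$. The *Orthogonal Vectors Hypothesis* (OVH) says that, given two lists of $n$ such vectors, one cannot decide in time $n^{2-\varepsilon}\mathrm{poly}(d)$ whether some vector of the first is orthogonal to some vector of the second, for any $\varepsilon>0$. This is the form used in [5]. It is unproved, and other hypotheses of this kind have recently been refuted [1]. Our bounds on $k$ do not depend on it.

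### 2.3 The Dichotomy

Write $[x]_c=\max(-c,\min(c,x))$. The set $T$ of *messages* is the smallest set that contains $0$ and satisfies

$$[w+\mu_1+\dots+\mu_{\Delta-1}]_c\in T\qquad\text{for all }w\in W,\ c\in B,\ \mu_j\in T.\tag{3}$$

It consists of integers in $[-\beta,\beta]$. Iterating $\mu\mapsto[w^\pm+\mu]_c$ shows that $\pm c\in T$ for each $c\in B$. The set of *steps* is

$$D=\{w+\mu_1+\dots+\mu_{\Delta-2}\;:\;w\in W,\ \mu_j\in T\}.$$

The *range* of a sequence of steps is the difference between its largest and smallest partial sums. A *narrow cycle* is a nonempty sequence of steps with sum zero and range less than $2\beta$. We call a model *conducting* if it has a narrow cycle, and *insulating* otherwise. To test this, it suffices to look for a directed cycle in the graph on $\{0,\dots,2\beta-1\}$ with arcs $x\to x+s$, $s\in D$.

**Theorem 1** *Fix a model.*

*If it is insulating, then for each fixed reach the score is a correlation with $O(1)$ channels, and all scores can be computed in time $O(N\log N)$.*

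*If it is conducting, then the following hold for tree-shaped objects of some constant reach. When $\Delta=2$ they hold for paths of reach 1.*

*(a) A correlation that equals the score needs $2^{\Omega(m)}$ channels, already on $m\times m$ images.*

*(b) On the same images, and for suitable thresholds $K$ depending only on the object, a correlation that is positive exactly when $V_L>K$ needs $2^{\Omega(m^{1/3})}$ channels.*

*(c) Assume OVH, and fix $\varepsilon>0$ and $0<\gamma<1$. No algorithm decides whether $\max_LV_L>K$ in time $O(Nm^{1-\varepsilon})$ on instances with $m=\Theta(N^\gamma)$. This remains true if the object and the image may first be preprocessed separately in polynomial time.*

Bounds (a) and (c) are tight. Up to translation there are $2^{O(m)}$ connected objects of a given reach, and one channel for each suffices. One cut per location takes total time $Nm^{1+o(1)}$, because maximum flow with polynomially bounded integer capacities takes almost linear time [4].

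## 3 Insulating Models

We show that the score of an insulating model is a sum of local terms. The argument uses three lemmas. Put $\lambda=(2\beta+1)^2$.

A *formula* of depth $0$ is a variable ranging over $T$. A formula of depth $t+1$ has the form $[w+F_1+\dots+F_{\Delta-1}]_c$ with $w\in W$ and $c\in B$, where each $F_j$ is a constant in $T$ or a formula of depth $t$. No variable may occur twice. By (3), all formulas take values in $T$.

**Lemma 1** *In an insulating model every formula of depth $\lambda$ is constant.*

PROOF: Otherwise two assignments that differ in a single variable give different outputs. Follow the path from this variable to the output, and let $x_t,x'_t$ be the two values after $t$ operations. Both sequences obey the same rule

$$x_t=[x_{t-1}+s_t]_{c_t},\qquad s_t\in D,\ c_t\in B.$$

Say $x_0<x_0'$. The rule is monotone and the outputs differ, so $x_t<x'_t$ for all $t$. Also, the gap $x'_t-x_t$ never increases.

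Since $\lambda\ge|T|^2$, the same pair occurs at two times $t_1<t_2$, and the gap is constant between them. Clipping two distinct numbers preserves their difference only if it changes neither. Thus $x_t=x_{t-1}+s_t$ for $t_1<t\le t_2$. These steps sum to zero, and $-\beta\le x_t<x'_t\le\beta$ throughout. They form a narrow cycle, a contradiction. ■

Fix a location and write $w_i=w(L+M_i)$. A *residual problem* $(X,\sigma)$ consists of a set $X$ of features and signs $\sigma_e\in\{-1,0,1\}$ for $e\in\partial X$. It is problem (1) on the subgraph induced by $X$, with weights

$$w_i^\sigma=w_i+\sum_{e\in\partial X,\ e\ni i}\sigma_e\beta_e.$$

For $v\in X$, let $\delta(X,\sigma,v)$ be the optimum subject to $v\in S$ minus the optimum subject to $v\notin S$.

**Lemma 2** *Let $v$ have neighbors $u_1,\dots,u_q$ in $X$, with couplings $c_1,\dots,c_q$. Define signs $\sigma^j$ for $X-v$ by keeping the old signs and giving the edge $vu_i$ the sign $+1$, $0$ or $-1$ according as $i<j$, $i=j$ or $i>j$. Then*

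$$\delta(X,\sigma,v)=w_v^\sigma+\sum_{j=1}^q\big[\delta(X-v,\sigma^j,u_j)\big]_{c_j}.\tag{4}$$

PROOF: This is the telescoping argument of [14]. Let $A_j$ be the optimum on $X-v$ when $vu_i$ has sign $+1$ for $i\le j$ and $-1$ for $i>j$. The optimum with $v\notin S$ is $A_0$, and the optimum with $v\in S$ is $w_v^\sigma+A_q-\sum_jc_j$. Put $\delta_j=\delta(X-v,\sigma^j,u_j)$. The problems defining $A_j$ and $A_{j-1}$ arise from $(X-v,\sigma^j)$ by adding $c_j$ and $-c_j$ to the weight of $u_j$. Hence

$$A_j-A_{j-1}-c_j=\max(0,\delta_j+c_j)-\max(0,\delta_j-c_j)-c_j=[\delta_j]_{c_j}.$$

Summing over $j$ gives (4). ■

**Lemma 3** *In an insulating model, $\delta(X,\sigma,v)$ is determined by the graph, couplings, weights, signs and members of $X$ within graph distance $\lambda+1$ of $v$.*

PROOF: Expand a bracketed term of (4) by applying (4) at $u_j$. The edge $vu_j$ has sign zero. Each of the at most $\Delta-1$ other edges at $u_j$ contributes either a constant $\sigma_e\beta_e\in T$ or another bracketed term. After padding with zeros, the expansion has the form (3). Induction on $|X|$ shows that every bracketed term lies in $T$.

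Expand $\lambda$ times, and replace the remaining unexpanded terms by distinct variables. This gives a formula of depth $\lambda$ whose shape and constants depend only on the stated data. By Lemma 1, the values of its variables do not matter. ■

We can now prove the first half of Theorem 1. Number the features in lexicographic order of position. Let $X_i=\{i,\dots,m\}$, with all signs equal to $-1$. This residual problem is (1) restricted to $S\subseteq X_i$. Its optimum exceeds that for $X_{i+1}$ by $\max(0,\delta(X_i,-1,i))$, so

$$V_L=\sum_{i=1}^m\max\big(0,\delta(X_i,-1,i)\big).\tag{5}$$

Let the *type* of feature $i$ be its ball of radius $\lambda+1$ in the graph, with couplings and with positions relative to $M_i$. For fixed reach there are finitely many types. Lexicographic order is invariant under translation, so the type also determines which features of the ball lie in $X_i$.

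By Lemma 3, the term of (5) for a feature of type $\tau$ is $\psi_\tau(L+M_i)$, where $\psi_\tau(p)$ depends only on a bounded window around $p$. We set $\psi_\tau(p)=0$ if the ball placed at $p$ leaves the image. Let $\phi_\tau$ be the indicator of the features of type $\tau$. Then (5) has the form (2). The encodings take time $O(N)$, and the fast Fourier transform evaluates (2) at all locations in time $O(N\log N)$.

## 4 Conducting Models

We first turn a narrow cycle into an object whose score tests orthogonality. We then use this object to prove each of the lower bounds.

### 4.1 An Orthogonality Gadget

A *branch* is a rooted tree with weights in $W$ and couplings in $B$, joined by an edge to an outside parent. Each of its vertices has at most $\Delta-1$ children. Let $\kappa$ be its best contribution to (1), including the joining edge, when the parent is unmatched. Let $\kappa+\mu$ be the same quantity when the parent is matched. We call $\kappa$ the *base* and $\mu$ the *message* of the branch.

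Suppose the root has weight $w$, the joining edge has coupling $c$, and the child branches have bases $\kappa_j$ and messages $\mu_j$. Put $z=w+\sum_j\mu_j$. Maximizing over the label of the root gives

$$\kappa=\sum_j\kappa_j+\max(0,z-c),\qquad\mu=[z]_c.\tag{6}$$

By (3), every element of $T$ is the message of some branch, where the empty branch has message $0$.

Our objects consist of a path with couplings $\beta$, called the *spine*, and up to $\Delta-2$ side branches at each spine vertex. The step of a spine vertex is its weight plus the messages of its side branches. Every $s\in D$ occurs in this way, and we fix one realization of each.

Apply (6) along the spine, and call the current message the *level*. It starts at $0$. A step $s$ changes the level $x$ to $[x+s]_\beta$ and produces the *overflow* $\max(0,x+s-\beta)$. If $x+s\le0$ at the last vertex, then

$$\text{score}=\text{total overflow}+\text{sum of the bases of the side branches}.\tag{7}$$

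We use three kinds of spine segment.

A *drain* is a run of at least $2\beta$ vertices of weight $w^-$ without side branches. It has no overflow and ends at level $-\beta$. Equation (7) holds for any spine that ends with a drain.

A *fill* is a run of $q\ge2\beta$ vertices of weight $w^+$ without side branches. Entered at level $x$, it has overflow $x+qw^+-\beta$ and ends at level $\beta$.

A *block* is built from a narrow cycle of range $\rho<2\beta$. Rotate the cycle so that its partial sums lie in $[-\rho,0]$, and repeat it $2\beta$ times. The block is *intact* if it has the weights that realize these steps. It is *broken* if all its weights, including those in side branches, are replaced by $w^-$.

**Lemma 4** *No block has any overflow. An intact block takes level $x$ to $\max(x,\rho-\beta)$. A broken block ends at level $-\beta$, and its side branches have base zero.*

PROOF: Let $y_0=0,y_1,\dots$ be the partial sums in an intact block. If we clip only from below, induction shows that the level after $t$ steps is

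$$y_t+\max\big(x,\,-\beta-\min_{j\le t}y_j\big).$$

This is at most $\max(x,\rho-\beta)\le\beta$, so clipping from above never occurs. At the end it equals $\max(x,\rho-\beta)$.

In a broken block, (6) shows that every side branch has base zero and message at most zero. The block therefore consists of at least $2\beta$ steps, each at most $-1$. ■

For $u,v\in\{0,1\}^d$, the *gadget* is the sequence

$$\text{drain},\ \text{fill},\ Z_1,\dots,Z_d,\ Z_0,\ \text{fill},\ Z'_1,\dots,Z'_d,\ \text{drain}.$$

Both fills have length $2\beta$. The block $Z_j$ is broken exactly when $u_j=v_j=1$, the block $Z'_j$ is broken exactly when $u_j=1$ and $v_j=0$, and $Z_0$ is always intact. We choose drains of constant length so that the total number $G=\Theta(d)$ of vertices is odd. Put $\eta=2\beta-\rho\ge1$.

**Lemma 5** *From any entering level, the gadget ends at level $-\beta$ and contributes $C(u)+\eta\cdot\mathbf 1[u\perp v]$ to (7), where $C(u)\ge0$ does not depend on $v$.*

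PROOF: The first fill has overflow $2\beta(w^+-1)$ and ends at level $\beta$. If $u\perp v$, then Lemma 4 shows that the second fill is entered at level $\beta$. Otherwise the last broken $Z_j$ sets the level to $-\beta$, and the intact blocks after it bring the level to $\rho-\beta$. The second fill therefore has overflow $2\beta(w^+-1)+\rho+\eta\mathbf 1[u\perp v]$. There is no other overflow.

Exactly $\sum_ju_j$ blocks are broken. If $\kappa_0\ge0$ is the sum of the side bases in an intact block, the claim holds with

$$C(u)=4\beta(w^+-1)+\rho+\kappa_0\Big(2d+1-\sum_ju_j\Big).\qquad■$$

Next we draw the gadget so that the object depends only on $u$ and the image only on $v$. List its vertices, each spine vertex followed by its side branches, and put them in columns $0,\dots,G-1$. Put the vertices of $Z_j$ and $Z'_j$, $j\ge1$, in row $u_j$, and all others in row $0$. The reach is bounded by a constant, and is $1$ when there are no side branches.

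The image is a *strip* with $G$ columns and two rows. Row $0$ holds the intact weights. Row $1$ is a copy of it, except that it holds $w^-$ in the columns of $Z_j$ when $v_j=1$ and in the columns of $Z_j'$ when $v_j=0$. Placing the object on the strip produces exactly the weights of the gadget.

### 4.2 The Number of Channels

To prove (a), take $d=\Theta(m)$ and lengthen the last drain until the object has $m$ features. Pad the strip with $w^-$ to an $m\times m$ image. At $L=0$, the outputs of a $k$-channel correlation form a matrix, indexed by $(u,v)$, of rank at most $km^2$.

The matrix $\mathbf 1[u\perp v]$ is the $d$-th tensor power of $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$, so it has rank $2^d$. The matrix $C(u)$ has rank at most one. Lemma 5 gives $km^2\ge2^d-1$, which proves (a).

For (b) we use a theorem of Razborov and Sherstov [12]. Let

$$f(u,v)=\bigwedge_{i=1}^t\bigvee_{j=1}^{t^2}\big(u^i_j\wedge v^i_j\big).$$

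Then every real matrix that is negative where $f$ is true and positive where $f$ is false has rank $2^{\Omega(t)}$.

Take $t=\Theta(m^{1/3})$ and $d=t^2$. Join the gadgets for $(u^1,v^1),\dots,(u^t,v^t)$ end to end, pad as before, and set $K=\sum_iC(u^i)$. By Lemma 5, the score at $L=0$ exceeds $K$ exactly when $f$ is false. Subtract a small positive constant from the outputs of the correlation. The resulting matrix has the required signs and rank at most $km^2+1$. This proves (b).

### 4.3 Running Time

We now pack many gadgets into one object and many strips into one image. A marker will ensure that translations which misalign them cannot pass the test.

Put $h=3G+2\beta+6$ and $P=G+2h$, so that $P$ is odd. Divide the plane into $P\times P$ cells, with coordinates $0,\dots,P-1$ in each. The *marker* of a cell is the path of $2h$ pixels formed by the two arms

$$\{(G+j,\ j):0\le j<h\}\quad\text{and}\quad\{(G+h+j,\ h-1-j):0\le j<h\}.$$

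The object occupies $n_1\times n_1$ cells and encodes a list of $n_1^2$ vectors $u$. In each cell the spine runs through the gadget for one vector, then along the marker, and then enters the next cell on the right. At the end of each row of cells it follows a *return path*: up column $P-1$ of the last cell, and left along row $P-1$ of all the cells. From there it steps up into the next row of cells, if there is one. The object is a tree with $m=\Theta(n_1^2P)$ features, and the new edges have length $1$.

The image has $3n_2\times3n_2$ cells, where $n_2\ge n_1$. Each cell holds a strip, weight $w^+$ on its marker, and weight $w^-$ elsewhere. The central $n_2\times n_2$ cells encode a list of $n_2^2$ vectors $v$, and the other cells repeat a vector from that list.

Call $L$ *aligned* if both coordinates are multiples of $P$. Every object cell meets every central image cell at some allowed aligned location. Set

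$$K=\sum_uC(u)+n_1^2(2hw^+-2\beta).$$

**Lemma 6** *If $L$ is not aligned, then at most $h+3G+6$ features of each object cell land on strips or markers.*

PROOF: Work modulo $P$. The features of one cell have distinct residues, so at most $2G$ land on strips. It remains to count those on markers.

The two arms lie on lines of the forms $x-y=\text{const}$ and $x+y=\text{const}$. The gadget has $G$ features. The return path lies in one row and one column, and so meets these lines in at most four points.

Finally, compare the shifted marker with the image marker. Since $P$ is odd, lines of opposite slopes meet in exactly one point. The two pairs of arms with opposite slopes thus contribute at most two points. Of the two parallel pairs, at most one lies on a common line, because $L_x-L_y\equiv L_x+L_y\equiv0$ implies $L\equiv0$. The parallel pairs thus contribute at most $h$. The total is at most $2G+G+4+2+h$. ■

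**Lemma 7** *We have $\max_LV_L>K$ if and only if some listed $u$ is orthogonal to some listed $v$.*

PROOF: At an aligned location each marker is a fill entered at level $-\beta$, and each return path is a drain. By (7) and Lemma 5, $V_L-K$ is $\eta$ times the number of object cells that lie on an orthogonal vector. At any other location, Lemma 6 gives

$$V_L\le n_1^2w^+(h+3G+6)=n_1^2w^+(2h-2\beta)\le K.\qquad■$$

Suppose now that an algorithm contradicts (c), with preprocessing time $O(N^A)$ for some $A\ge1$. Given two lists of $n$ vectors, put

$$\theta=\frac1{4A},\qquad n_2=\lceil n^\theta\rceil,\qquad N=9n_2^2P^2,\qquad n_1=\Big\lceil\sqrt{N^\gamma/P}\,\Big\rceil.$$

We may assume that $d$ is at most a sufficiently small fixed power of $n$, since otherwise exhaustive search takes time $\mathrm{poly}(d)$. Then, for large $n$, we have $n_1\le n_2$ and $m=\Theta(N^\gamma)$.

Split the first list into groups of size $n_1^2$ and the second into groups of size $n_2^2$, repeating vectors to fill the last groups. Build and preprocess one object or image for each group. This standard way of absorbing preprocessing (see [6]) costs $n^{3/2}\mathrm{poly}(d)$. Testing every object against every image costs

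$$O\Big(\frac{n^2}{n_1^2n_2^2}\,Nm^{1-\varepsilon}\Big)=O(n^2P^3m^{-\varepsilon})\le n^{2-2\theta\gamma\varepsilon}\,\mathrm{poly}(d).$$

By Lemma 7 these tests decide whether an orthogonal pair exists, contrary to OVH. This completes the proof of Theorem 1.

If OVH is assumed for randomized algorithms, then (c) holds for them too, by repeating each test $O(\log n)$ times.

## 5 Discussion of special cases

In the cases below a pixel has one of two weights, according to whether it is *matchable*, that is, within distance $r$ of an image feature. When $r<1$, every array of the two weights arises from a set of image features.

The lower bounds also hold for any larger fixed $r$. Multiply the coordinates of the object and of the matchable pixels by an integer $q>2r$, and use the latter as image features. A translation within distance $r$ of $qL$ reproduces the weights at $L$, and every other translation leaves all features unmatchable. The reach and the image size grow by constant factors.

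### 5.1 The Hausdorff Likelihood

The likelihood used for SCM forbids unmatchable features. With a single coupling, the score is proportional to

$$\max_{S\subseteq M_L}\big(|S|-R\,|\partial S|\big),\tag{8}$$

where $M_L$ is the set of matchable features.

This is also the quantity behind Theorem 1 of [3]. For the linearized energy $\tilde H_L$ used there and for $S\subseteq M_L$, the gain $\tilde H_L(\emptyset)-\tilde H_L(S)$ is a positive multiple of $|S|-R|\partial S|-K$ when $|S|>K$, and is at most zero otherwise. So, on any neighborhood graph, a match beats the empty configuration exactly when (8) exceeds $K$.

**Theorem 2** *For rational $R>0$, the model (8) with degree bound $\Delta$ is insulating if and only if $R(\Delta-2)<1$.*

PROOF: After scaling we have $W=\{a,-\Delta\beta-1\}$ and $B=\{\beta\}$, with $R=\beta/a$.

Suppose $a>(\Delta-2)\beta$. Every step formed from $a$ is positive, and every other step is less than $-2\beta$. A sequence with sum zero must contain a step of the second kind, so it is not narrow.

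Suppose $a\le(\Delta-2)\beta$. The steps $a,a-\beta,\dots,a-(\Delta-2)\beta$ include some $s$ with $0<s\le\beta$, together with $s-\beta$. The map $x\mapsto(x+s)\bmod\beta$ on $\{0,\dots,\beta-1\}$ uses only these two steps. Any of its orbits is a narrow cycle. ■

Thus $\Delta=2$ is the only degree bound for which a local formula exists at every $R$. For $\Delta=3$, all the lower bounds apply as soon as $R\ge1$.

### 5.2 Chains with a Soft Likelihood

Now let a visible feature be missed by the detector with positive probability. An unmatchable pixel then has a finite negative weight.

**Theorem 3** *Let $a,b,\beta$ be positive integers. The model $(\{a,-b\},\{\beta\},2)$ is insulating if and only if $2\beta\le a+b-\gcd(a,b)$.*

PROOF: Here $D=\{a,-b\}$. Put $g=\gcd(a,b)$. We show that the least range of a nonempty sequence with sum zero is $a+b-g$.

Each step adds $a$ modulo $a+b$. A sequence with sum zero therefore visits all $(a+b)/g$ residues that are multiples of $g$. Its partial sums include that many distinct multiples of $g$, so its range is at least $a+b-g$. Conversely, the orbit of $x\mapsto(x+a)\bmod(a+b)$ on $\{0,g,\dots,a+b-g\}$ uses only the steps $a$ and $-b$, and has exactly this range. ■

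The same expression occurs in the periodicity theorem of Fine and Wilf [7]. It makes the cost of recognition non-monotone in the likelihood. For $a=4$ and $\beta=5$, the model is insulating at $b=7$, conducting at $b=8$, and insulating again at $b=9$.

### 5.3 Spatially Coherent Matching

Finally we let the integer radius $R$ grow. The *SCM count* of a chain is the number of matchable features with no unmatchable feature within $R$ steps. It is written $|M_L|-|B_L|$ in [3].

**Theorem 4** *Consider chains of reach 1, with $r<1$. The SCM count is a correlation with $2^{O(R)}$ channels, and can be computed at all locations in time $2^{O(R)}N\log N$. In the worst case $2^{\Omega(R)}$ channels are necessary. Under OVH, for no $\varepsilon>0$ can one decide in time $\mathrm{poly}(R)\,Nm^{1-\varepsilon}$ whether the count exceeds a given threshold at some location.*

PROOF: A feature is counted exactly when the whole subchain within $R$ steps of it is matchable. There are $2^{O(R)}$ possible sets of offsets for this subchain. One channel for each gives the upper bounds.

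For the lower bounds let $d=2R+1$ and $G=d+2$. Use the path

$$(0,0),\ (1,u_1),\ \dots,\ (d,u_d),\ (d+1,0)$$

as the gadget. In the strip, both end columns are unmatchable. For $1\le j\le d$, the pixel $(j,0)$ is matchable, and $(j,1)$ is matchable exactly when $v_j=0$. Only the middle feature can be counted, and the count is $\mathbf 1[u\perp v]$. The rank argument of Section 4.2 gives $kG^2\ge2^{2R+1}$.

Now use the layout of Section 4.3 with $h=3G+2R+6$ and $K=n_1^2(2h-2R)$. At an aligned location each marker lies between two unmatchable features and contributes $2h-2R$. The count is therefore $K$ plus the number of orthogonal cells. At other locations Lemma 6 bounds the number of matchable features by $K$. Any vectors can be padded to odd dimension, and $\mathrm{poly}(R)=\mathrm{poly}(d)$, so the reduction of Section 4.3 applies. ■

## 6 Conclusion

For local MRF models with fixed finite sets of rational parameters, we have shown that the MAP score needs either a constant or an exponential number of correlation channels. Under OVH, the same boundary separates near-linear search from search that cannot improve polynomially on one cut per location. The chain model behind SCM is on the easy side, and allowing junctions or softening the likelihood can move it to the hard side.

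These are worst-case results about exact scores and decisions. They leave room for approximation and for pruning on typical images, and the constant in our general algorithm can be very large. The classification does not cover interactions of unbounded reach. In particular, it treats the all-pairs coupling of [3] only through the linearization used there to derive SCM.
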